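# Dantzig selector for Neyman–Scott processes: the number of points is the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intensity estimation for spatial point processes, the expected number of points $\mu$ is commonly treated as the sample size. For cluster processes this has been justified only when clusters stay small. With large clusters, the precision of the Poisson likelihood is set by the number of clusters. We show that $\mu$ is nevertheless the right sample size. For Neyman–Scott processes with stationary random covariates, an iterated Dantzig selector estimates and selects a bounded number of effects among $p$ at the minimax rate $\sqrt{\log(2p)/\mu}$. The dispersal kernel is unknown and need not be smooth, the clusters overlap, and their number may be as small as a power of $\log\mu$. First-order estimating functions, including the quasi-likelihood, fall short of this rate. We also exhibit a log-Gaussian Cox process with the same intensity and pair correlation as a Neyman–Scott process, for which no estimator attains it.

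## 1. Introduction

A basic question about a mapped population, such as a tree species in a forest plot, is which environmental variables govern its abundance. It is usually addressed through the log-linear intensity
$$\rho(u)=\exp\{\text{intercept}+\beta^\top z(u)\},\qquad u\in D\subset\mathbb R^d, \tag{1}$$
where $z(u)$ collects $p$ covariates. The Poisson score is an unbiased estimating function for $\beta$ even when the points are dependent [23]. The quasi-likelihood of Guan, Jalilian and Waagepetersen [10] is the best estimating function that is linear in the pattern. Penalized versions of the Poisson likelihood perform variable selection [5, 8].

Choiruddin, Coeurjolly and Letué [6] study the adaptive lasso and an adaptive version of the Dantzig selector [3]. They let the expected number of points $\mu$ diverge, whether through the window or through the intensity, and regard $\mu$ as the sample size. Their theory requires the pair correlation function $g$ to satisfy
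$$\int_D\int_D\rho(u)\rho(v)|g(u,v)-1|\,du\,dv=O(\mu). \tag{2}$$
For a Neyman–Scott process with $m$ points per cluster, the left side is of order $m\mu$. Thus (2) fails when a pattern is dense because its clusters are large. The cost is visible in [6, Tables 1–3]. With 2400 points, the root mean squared error is 0.1 for Poisson patterns, and between 0.8 and 7.1 when the points come in clusters of about twelve.

Other available results do not cover large clusters either. The infill results of [7, 23] increase the number of clusters. The semiparametric methods of [4, 16] give rates in terms of the size of the window. It is therefore natural to ask whether the loss is due to the data or to the methods.

We prove that it is due to the methods. Our contribution has two parts.

First, Theorem 4.1 gives an estimator with error $\sqrt{\log(2p)/\mu}$ and no false selections, with high probability. This is the rate that would be optimal if all parents and the dispersal kernel were revealed. It holds from bounded cluster sizes up to sizes exponential in a power of the window. Nothing is assumed about the separation of the parents or the parametric form of the kernel.

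Second, Theorem 4.2 shows that this rate cannot be read from the first two moments of the process. Two Cox processes can have identical $\rho$ and $g$, while the optimal error is $\mu^{-1/2}$ for one and $(m/\mu)^{1/2}$ for the other.

There are two obstacles to the first result. Each cluster brings its own nuisance parameters, which is the incidental parameter problem of Neyman and Scott [18]. Even for labelled groups, the usual bias corrections need the number of groups to be at most a power of their size [11]. Here, in addition, the groups are unlabelled and overlapping, so the nuisance is a singular mixture with an unknown kernel.

We treat the first obstacle by thinning the pattern so that the fitted clusters carry almost no information on the covariates. We treat the second by an entropy bound for mixtures that does not depend on $m$ and needs no separation (Lemma B.1).

## 2. Background and framework

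Let $\Phi$ be a Poisson process of parents on $\mathbb R^d$ with intensity $\kappa$. Its points carry independent, identically distributed weights $a_c\ge0$ with mean one. For a probability density $k$, the dispersal kernel, put
$$\xi(u)=\sum_{c\in\Phi}a_c\,k(u-c).$$
Let $z=(z_1,\dots,z_p)^\top$ be a random field independent of the weighted parents. Given $\xi$ and $z$, the process $\mathbf X$ is Poisson with intensity
$$m\,\xi(u)\exp\{\beta_0^\top z(u)\}. \tag{3}$$
With $a_c=1$ this is the inhomogeneous Neyman–Scott process of [23]. A Gaussian $k$ gives the Thomas process simulated in [6]. Random weights allow overdispersed cluster sizes.

Write $\check k(u)=k(-u)$. Given $z$, the intensity and pair correlation of $\mathbf X$ are
$$\rho(u)=\kappa m\,e^{\beta_0^\top z(u)},\qquad g(u,v)=1+\kappa^{-1}\,\mathbb E(a^2)\,(k*\check k)(u-v).$$

We observe $\mathbf X$ and $z$ on $D_n=[0,n]^d$. The parents, their weights, the cluster memberships, $\kappa$, $m$ and $k$ are unknown. All ingredients of the model, including $p$, may depend on $n$, and we leave this out of the notation. Let $N(D_n)$ be the number of observed points and $\mu_n=\mathbb EN(D_n)$. Under our conditions $\mu_n\asymp mn^d$, while the number of clusters is of order $n^d$.

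We fix an error probability $\alpha\in(0,1/2]$, which may also depend on $n$, and set
$$h=\log(2p/\alpha).$$
The constants $s\ge1$ and $M\ge1$ are fixed and known. They bound the number of active covariates and the size of the model parameters.

## 3. Methodologies

### 3.1. Standard methodology

Maximizing the Poisson log-likelihood over the intercept leaves
$$\ell_n(\beta)=\sum_{u\in\mathbf X\cap D_n}\beta^\top z(u)-N(D_n)\log\int_{D_n}e^{\beta^\top z(u)}du .$$
Our initial estimate $\tilde\beta$ maximizes $\ell_n$ over vectors with at most $s$ non-zero coordinates and $\|\beta\|_\infty\le M$.

A first-order estimating function has the form $\sum_{u\in\mathbf X\cap D_n}f(u)-\int_{D_n}f\rho$, where $f$ may depend on the covariates. For $p=1$ and a known intercept, the largest Godambe information in this class is
$$\mathcal I_n=\sup_f\frac{\big(\int_{D_n}fz\rho\big)^2}{\operatorname{Var}\big\{\sum_{u\in\mathbf X\cap D_n}f(u)\mid z\big\}} . \tag{4}$$
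This is the information of the quasi-likelihood [10].

### 3.2. A residual estimating function

Fix an even probability density $\phi_1$ whose Fourier transform is supported in $[-1,1]^d$ and which satisfies $\phi_1(u)\le C\exp(-\|u\|_\infty^{1/2})$. Following Ingham [12], one can take $\phi_1(u)\propto\prod_{e=1}^d\prod_{i\ge1}\operatorname{sinc}^2(i^{-3/2}u_e/6)$, where $\operatorname{sinc}y=\sin y/y$. For an integer $W\ge2$, put
$$\phi(u)=W^d\phi_1(Wu),\qquad K=\int\phi^2\asymp W^d .$$

We use filtered covariates $\zeta_l=\sum_{l'}\psi_{ll'}*z_{l'}$ as instruments. The filters $\psi_{ll'}$ have compact support and integral zero, so that $\mathbb E\zeta_l(u)=0$. They are chosen to satisfy
$$\int\big[\operatorname{Cov}\{\zeta_l(0),z_{l'}(u)\}-\mathbf 1(l=l')\phi(u)\big]^2du\le1\qquad\text{for all }l,l'. \tag{5}$$
This choice involves only the covariance function of the covariates, which we treat as known.

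Let $B\subset D_n$ be a cube with integer vertices, side $\ell$ and volume $V=\ell^d$. Let $B'$ be the concentric cube of side $\ell/2$. For a constant $\Lambda$, let $\mathcal F_B\subset L^2(B')$ consist of all functions
$$\sum_{i=1}^Ia_i\,(\phi*k')(\cdot-c_i)$$
subject to the following restrictions:

- $k'$ is a sub-probability density supported in $[-\sqrt n,\sqrt n]^d$;
- $c_i\in B$ and $0\le a_i\le e^{\sqrt n}$;
- $\sum_Qn_Q^2\le\Lambda V$, where $n_Q$ is the number of $c_i$ in the unit lattice cell $Q$.

Give each point of $\mathbf X$ an independent uniform mark in $[0,1]$. For a candidate $\beta$ and an integer $j\ge1$, proceed as follows.

1. Let $\mathbf X^\circ$ consist of the points $u\in\mathbf X\cap B$ whose mark is below $2^{-j}\exp\{-\|\beta\|_1-\beta^\top z(u)\}$.
2. Put $Y=\sum_{u\in\mathbf X^\circ}\phi(\cdot-u)$. Choose $\hat Y\in\mathcal F_B$ minimizing $\|Y-\hat Y\|_{L^2(B')}$ up to an additive error of 1. To make the choice measurable, take the first such element of a fixed dense sequence.
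3. With $N^\circ=\#(\mathbf X^\circ\cap B')$, define
$$\mathbf U_{j,B}(\beta)=\frac1{KN^\circ}\int_{B'}\zeta(u)\{Y(u)-\hat Y(u)\}\,du , \tag{6}$$
and set it to zero if $N^\circ=0$.

When $\beta=\beta_0$, step 1 makes $\mathbf X^\circ$ independent of $z$. Then (6) is centered, however biased the fit in step 2 may be. Thinning to homogeneity is borrowed from residual analysis [20]. Obtaining unbiasedness from the law of the covariates is an idea found in [2, 19]. The difficulty is to show that, when $\beta\ne\beta_0$, the fit does not absorb the signal.

### 3.3. Iterated linearized Dantzig selector

Let $A_0,A\ge1$ be constants. At stage $j$ we use $b_j^d$ cubes of side $\ell_j$, separated by gaps of width $\ell_j$, where
$$b_j=\big\lceil\{A_0(h+j)\}^{1/d}\big\rceil,\qquad \ell_j=\lfloor n/(2b_j)\rfloor .$$
Let $\mathbf U_j(\beta)$ be the coordinatewise median of (6) over these cubes, as in the median-of-means method [17]. Let $\bar m$ be $N(D_n)/n^d$ rounded up to an integer power of two, and put
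$$J=\max\{0,\lfloor\log_2(\bar m/W^d)\rfloor\},\qquad \lambda_j=A\Big\{\frac{2^j(h+j)}{\bar m\,n^d}\Big\}^{1/2}.$$

We start from the vector $\hat\beta^{(J+1)}$ of least $\ell_1$ norm satisfying $\|\beta-\tilde\beta\|_\infty\le\lambda_{J+1}$. For $j=J,\dots,1$, we round each coordinate of $\hat\beta^{(j+1)}$ to the nearest multiple of $\lambda_j$, which is Le Cam's discretization [15]. Call the result $\check\beta$. Then $\hat\beta^{(j)}$ solves
$$\min\|\beta\|_1\quad\text{subject to}\quad\|\mathbf U_j(\check\beta)+\check\beta-\beta\|_\infty\le\lambda_j . \tag{7}$$
The final estimate is $\hat\beta=\hat\beta^{(1)}$, with $\hat\beta=0$ for an empty pattern.

Problem (7) is a linearized Dantzig selector of the kind used in [6], with (6) in place of the Poisson score. Each stage doubles the thinning level of the previous one.

## 4. Asymptotic results

We work under the following conditions, as $n\to\infty$.

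- **(C.1)** $\beta_0$ has at most $s$ non-zero coordinates and $\|\beta_0\|_\infty\le M$.
- **(C.2)** $M^{-1}\le\kappa\le M$, $\mathbb E(a^4)\le M$ and $k\le M$.
- **(C.3)** The field $z$ is stationary and measurable, with $|z_l|\le1$. Its restrictions to sets at distance greater than $M$ are independent. The eigenvalues of $\operatorname{Var}z(0)$ are at least $M^{-1}$.
- **(C.4)** For every $W$ there is a constant $H(W)$, independent of $n$, such that (5) holds for some filters of integral zero, supported in $[-H(W),H(W)]^d$, with $\max_l\sum_{l'}\|\psi_{ll'}\|_1\le H(W)$.
- **(C.5)** We have $m\ge1$, $h+\log m\le n^{1/4}$ and $mh\int_{\|u\|_\infty>\sqrt n}k(u)\,du\to0$.

Condition (C.2) imposes no smoothness, symmetry or isotropy on the kernel. Since $M$ is arbitrary, the clusters may overlap heavily.

Conditions (C.3)–(C.4) allow infinitely differentiable covariates. For a fixed covariate field, (C.4) holds as soon as the spectral density matrix is invertible at one frequency (Lemma A.1). It is thus automatic when $p=1$. When $p\to\infty$, it holds for instance if the covariates form independent groups, each distributed as one such field.

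The last part of (C.5) follows from the second whenever $k$ has exponential tails, uniformly in $n$. This covers the Thomas and Matérn cluster processes and bounded variance-gamma kernels [14]. For fixed $p$ and $\alpha$, the cluster size can then be anywhere between 1 and $\exp(n^{1/4}/2)$.

**Theorem 4.1.** *Assume (C.1)–(C.5). There are constants $\Lambda,W,A_0$ depending only on $(d,s,M)$, and constants $A,C$ depending also on $H(W)$, such that the following hold with probability at least $1-\alpha-o(1)$.*

*(i) Rate:*
$$\|\hat\beta-\beta_0\|_\infty\le C\sqrt{\frac{\log(2p/\alpha)}{\mu_n}} .$$

*(ii) Sparsity: $\hat\beta_l=0$ for every $l$ with $\beta_{0l}=0$.*

*In particular, $\hat\beta$ has the same support and signs as $\beta_0$ when all non-zero coefficients exceed the bound in (i) in absolute value.*

The proof is in Appendix B. It is carried out conditionally on the parents and uses only the inequalities of Lemma A.2. It therefore applies to any parent process that satisfies them and is independent of $z$, whether or not it is Poisson.

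The next result, proved in Appendix C, shows that the rate is optimal and that second-order information cannot deliver it. We write $\hat k$ for the Fourier transform of $k$. We call $z$ *$r$-smooth* if its paths are $C^r$ and its derivatives up to order $r$ have finite second moments.

**Theorem 4.2.** *Assume (C.1)–(C.5).*

*(i) There is $c>0$ such that, for large $n$, every estimator $T_n$, even one given $m$ and $\xi$, satisfies*
$$\sup_{\beta_0}\mathrm P\Big\{\|T_n-\beta_0\|_\infty\ge c\sqrt{\log(2p)/\mu_n}\Big\}\ge\tfrac14 .$$

*In (ii) and (iii), let $p=1$, keep $k$ and the law of $z$ fixed, and let $m\to\infty$.*

*(ii) If $\hat k\neq0$ almost everywhere, then $\mathbb E\,\mathcal I_n=o(\mu_n)$. If $|\hat k(\omega)|\ge c(1+\|\omega\|)^{-r}$ and $z$ is $r$-smooth, then $\mathbb E\,\mathcal I_n=O(\mu_n/m)$.*

*(iii) Let $a_c=1$ and $\hat k(\omega)=(1+\|\omega\|^2)^{-r/2}$ for an integer $r>d$, and let $\kappa$ be a large enough constant. One can replace $\xi$ in (3) by a stationary log-Gaussian field without changing $\rho$ or $g$. In that model, even when $m$ and the law of the field are known, every estimator satisfies*
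$$\liminf_n\,\sup_{\beta_0}\mathrm P\{|T_n-\beta_0|>C\mu_n^{-1/2}\}\ge\tfrac14\qquad\text{for every }C.$$
*If $z$ is $r$-smooth, the same holds with $c(m/\mu_n)^{1/2}$ in place of $C\mu_n^{-1/2}$, for some $c>0$.*

To see the size of the gap, take the model in (iii), an $r$-smooth covariate and $m=\exp(n^{1/4}/2)$. For the Neyman–Scott process, $\hat\beta$ has error of order $\mu_n^{-1/2}$. The standard error $\mathcal I_n^{-1/2}$ of the quasi-likelihood is at least of order $(\log\mu_n)^{-2d}$. For the log-Gaussian process with the same two moments, no estimator improves on this logarithmic order.

## 5. Computational considerations

Problem (7) is solved by soft thresholding $\check\beta+\mathbf U_j(\check\beta)$ at level $\lambda_j$, and there are $O(1+\log m)$ stages. Each cube requires one fit per stage, shared by all $p$ covariates. This fit is a non-convex least squares problem, and we do not claim that it can be solved in polynomial time. The tuning constants given by the proof are conservative. We have not carried out a numerical study.

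## 6. Discussion

Large clusters inflate the pair correlation, but each of them has only $d+1$ free parameters. A covariate varies in infinitely many directions inside a cluster, and the directions that the clusters cannot imitate are measured with Poisson precision. A log-Gaussian field can imitate all of them. For dense patterns, the choice between a cluster model and a log-Gaussian model thus determines how accurately covariate effects can be learned, and fitting $g$ cannot settle that choice.

Our setting is more restrictive than that of [6] in several respects. The covariates are random, finitely dependent and independent of the parents. The sparsity is bounded, and the window must grow, if only polylogarithmically. We also prove no limit law for $\hat\beta$. Finding the optimal asymptotic variance, and a tractable procedure that attains it, remains open.

## Appendix A: Additional notation and auxiliary lemmas

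In Appendices A and B, the constants $C,c>0$ depend only on $(d,s,M)$. The constant $C_W$ may also depend on $W$ and $H(W)$. Statements are for large $n$, with $W,A_0,A$ fixed. The $o(\cdot)$ terms are uniform over the stages, cubes, coordinates and candidates considered.

We use two standard facts about centered variables $y_i$, with $|y_i|\le\bar y_i$, that have a dependency graph of bounded degree. First, their sum is sub-Gaussian with variance proxy $O(\sum\bar y_i^2)$. This follows by coloring the graph and applying the inequalities of Hoeffding and Hölder. Second, a joint cumulant vanishes unless its indices are connected in the graph.

**Lemma A.1.** *Let $z$ be a fixed field satisfying (C.3), and put $\Sigma(u)=\operatorname{Cov}\{z(0),z(u)\}$. If the Fourier transform $\hat\Sigma$ is invertible at some frequency, then (C.4) holds.*

*Proof.* Since $\Sigma$ has compact support, $\det\hat\Sigma$ is analytic and hence non-zero almost everywhere. For a vector of filters $\psi$, the covariance in (5) is $u\mapsto\int\psi(y)^\top\Sigma(u+y)\,dy$. Suppose $f\in L^2(\mathbb R^d;\mathbb R^p)$ is orthogonal to this function for every compactly supported $\psi$ of integral zero. Then $y\mapsto\int\Sigma(u+y)f(u)\,du$ is constant. Being square integrable, it vanishes, and Fourier transformation gives $f=0$. These covariances are therefore dense in $L^2$. ∎

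Put $k_0=k\,\mathbf 1(\|\cdot\|_\infty\le\sqrt n)$, $\xi_0=\sum_ca_ck_0(\cdot-c)$ and $\xi_1=\xi-\xi_0$. For $j\le2n^{1/4}$, condition (C.5) gives
$$b_j^d=O(n^{1/4}),\qquad n^{3/4}=O(\ell_j). \tag{8}$$

**Lemma A.2.** *There is $\Lambda=\Lambda(d,M)$ such that the following hold with probability tending to one. For $B=D_n$, and for every cube $B$ of every stage $j\le2n^{1/4}$,*
$$\sum_{Q\subset B}\Phi(Q)^2\le\Lambda V,\quad\sum_{c\in\Phi\cap B}a_c\le\Lambda V,\quad\int_B\xi^2\le\Lambda V,\quad\int_{B'}\xi\ge V/\Lambda . \tag{9}$$
*Moreover, every cube $B$ of such a stage $j$ satisfies*
$$\int_B\xi_1^2\le2^jV/m . \tag{10}$$

*Proof.* Each statistic in (9) has mean of order $V$ and variance $O(V)$. We give the argument for the third. The joint cumulants of $\xi(u)$ and $\xi(v)$ of total order $i+i'\le4$ equal
$$\kappa\,\mathbb E(a^{i+i'})\int k(u-c)^ik(v-c)^{i'}dc .$$
All are bounded, and those with $i,i'\ge1$ are at most $C(k*\check k)(u-v)$. Hence $\operatorname{Cov}\{\xi(u)^2,\xi(v)^2\}\le C(k*\check k)(u-v)$.

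By Chebyshev's inequality and (8), each of the $O(n^{1/2})$ cubes violates (9) with probability $O(n^{-3/4})$. Next, $\mathbb E\xi_1(u)^2\le C\int(k-k_0)$. By Markov's inequality, (10) fails somewhere with probability at most
$$C\sum_jb_j^d\,2^{-j}m\int(k-k_0)=O\Big(mh\int(k-k_0)\Big)=o(1).\qquad∎$$

**Lemma A.3.** *With probability at least $1-\alpha/2-o(1)$, we have $cm\le\bar m\le Cm$ and $\|\tilde\beta-\beta_0\|_2\le C(h/n^d)^{1/2}$.*

*Proof.* Condition on weighted parents satisfying (9) for $D_n$. Given $z$, the count $N(D_n)$ is Poisson with mean of order $mn^d$. This gives the first claim.

Let $z_*=\mathbb E\{z(0)e^{\beta_0^\top z(0)}\}/\mathbb Ee^{\beta_0^\top z(0)}$ and $w=(z-z_*)e^{\beta_0^\top z}$. The field $w$ is centered, bounded and finitely dependent. With all integrals over $D_n$,
$$\nabla\ell_n(\beta_0)=\Big[\sum_{u\in\mathbf X\cap D_n}\{z(u)-z_*\}-m\int\xi w\Big]+m\int\xi w-N(D_n)\frac{\int w}{\int e^{\beta_0^\top z}} .$$
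Apply Bernstein's inequality for Poisson integrals to the bracket, and the sub-Gaussian bound to $\int\xi w$ and $\int w$. A union bound over coordinates gives $\|\nabla\ell_n(\beta_0)\|_\infty\le Cm(n^dh)^{1/2}$ with probability at least $1-\alpha/2-o(1)$.

On the segment from $\beta_0$ to $\tilde\beta$, the matrix $-\nabla^2\ell_n$ dominates $e^{-2sM}N(D_n)$ times the empirical covariance matrix of $z$ over $D_n$. Since $\log p=o(n^d)$, that matrix differs from $\operatorname{Var}z(0)$ by $o_{\mathrm P}(1)$, uniformly over its entries. The vector $\delta=\tilde\beta-\beta_0$ has at most $2s$ non-zero coordinates. Therefore
$$0\le\ell_n(\tilde\beta)-\ell_n(\beta_0)\le Cm(n^dh)^{1/2}\|\delta\|_2-c\,mn^d\|\delta\|_2^2 .\qquad∎$$

## Appendix B: Proof of Theorem 4.1

Throughout this appendix we condition on weighted parents satisfying Lemma A.2. In Sections B.1–B.4 we fix a stage $j\le 2n^{1/4}$ and one of its cubes $B$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(B')$.

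### B.1. Entropy of the cluster fits

Discretizing the parent positions would cost a factor $\log m$ per cluster, which the next lemma avoids. A related denoising bound for line spectra appears in [21], under a separation condition and with a logarithmic factor.

We use Warren's theorem [24, Theorem 2] in the following form. Consider at most $L+q$ real polynomials of degree at most $\delta$ in $q$ variables. The set on which none of them vanishes has at most
$$2\{4e\delta(1+L/q)\}^q \tag{11}$$
connected components.

**Lemma B.1.** *There is a set $\mathcal P\subset L^2(B')$ with the following properties.*

*(i) Every element of $\mathcal F_B$ is within distance 1 of an element of $\mathcal P$.*

*(ii) For every $f_0\in\mathcal P$ and $\varepsilon\in(0,1)$, the set*
$$\mathcal T=\{(f-f_0)/\|f-f_0\|:f\in\mathcal P,\ f\ne f_0\}$$
*has an $\varepsilon$-net of cardinality at most $\exp\{CV\log(W/\varepsilon)\}$.*

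*Proof.* (i) Translate so that $B=[0,\ell]^d$. For $c\in B$ and $\|v\|_\infty\le\sqrt n$, write
$$\phi(u-c-v)=(2\pi)^{-d}\int_{[-W,W]^d}\hat\phi(\omega)\,e^{i\omega\cdot u}e^{-i\omega\cdot c}e^{-i\omega\cdot v}\,d\omega .$$
Replace the last two exponentials by their Taylor polynomials of degrees below $\Delta=8dW\ell$ and $\Delta'=\lceil8dW\sqrt n\rceil$, respectively. For real $|y|\le\Delta/8$, the remainder for $e^{iy}$ is at most $|y|^\Delta/\Delta!\le e^{-\Delta}$, and similarly for $\Delta'$. The resulting function is real, and it differs from $\phi(u-c-v)$ by at most $CW^de^{-8\sqrt n}$.

Make this replacement in every element of $\mathcal F_B$, and call the resulting set $\mathcal P$. Since $I\le\Lambda V$ and $a_i\le e^{\sqrt n}$, property (i) holds. The elements of $\mathcal P$ have the form
$$f(u)=\sum_{i=1}^Ia_i\sum_{\gamma=1}^{q'}\vartheta_\gamma P_\gamma(c_i;u). \tag{12}$$
Here $\vartheta$ lists the moments of $k'$ of order below $\Delta'$, so $q'\le\Delta'^d$. Each $P_\gamma$ is a fixed polynomial in $c_i$ of degree below $\Delta$, with coefficients in $L^2(B')$. By (8), $q'\log\ell\le V$ for large $n$.

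(ii) There are at most $\Lambda V+1$ values of $I$, so we may fix one. Let $\tau_1,\dots,\tau_P$, with $P\ge2$, be $\varepsilon$-separated elements of $\mathcal T$ with this value of $I$. It suffices to bound $P$.

We first pass to sign patterns, as in Dudley's packing argument [9]. A standard Gaussian vector in the span of the $\tau_i$ gives inner products of opposite signs to a given pair with probability at least $\varepsilon/\pi$. Take $L=\lceil2\pi\varepsilon^{-1}\log P\rceil$ independent copies. By a union bound over pairs, there are $w_1,\dots,w_L$ for which the $P$ vectors $(\operatorname{sign}\langle w_r,\tau_i\rangle)_{r\le L}$ are distinct and have no zero entry.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and substitute $a_i=e^{\sqrt n}T_\ell(y_i)$ in (12). The quantities $\langle w_r,f-f_0\rangle$ become $L$ polynomials of degree at most $2\Delta$ in the
$$q=(d+1)I+q'\le CV$$
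variables $(c_i,y_i)_{i\le I}$ and $\vartheta$. Add the $(d+1)I$ polynomials
$$\prod_{r=0}^{\ell}(c_{i,e}-r)\quad(e\le d),\qquad 1-T_\ell(y_i)^2,$$
which also have degree at most $2\Delta$. We count the components of the set where none of all these polynomials vanishes.

Take parameters representing one of $\tau_1,\dots,\tau_P$. Perturb them slightly, keeping each $c_i$ in its unit cell, so that the signs are unchanged and no added polynomial vanishes. Two operations now preserve $f$ but change the component.

- Permuting the atoms produces $I!/\prod_Qn_Q!$ different sequences of unit cells.
- Each $a_i$ has $\ell$ preimages $y_i\in(-1,1)$, separated by the zeros of $1-T_\ell^2$.

Thus each sign vector occupies at least $\ell^II!/\prod_Qn_Q!$ components. Since $I!\ge V^Ie^{-V}$ and $\prod_Qn_Q!\le e^{\Lambda V}$, this number is at least $\ell^{(d+1)I}e^{-(1+\Lambda)V}$. Comparison with (11) gives
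$$P\,\ell^{(d+1)I}e^{-(1+\Lambda)V}\le2\{CW\ell(1+L/q)\}^{q}.$$
The powers of $\ell$ cancel, except for $\ell^{q'}\le e^V$. As $(1+L/q)^q$ increases with $q$, the number $y=V^{-1}\log P$ satisfies $y\le C\log\{W(3+7y/\varepsilon)\}$. Hence $y\le C\log(W/\varepsilon)$. ∎

### B.2. Accuracy of the fit

In Sections B.2–B.4 we fix a non-random $\beta$, with $t=\beta_0-\beta$ satisfying $\|t\|_1\le1$. Define
$$v(u)=\frac{e^{t^\top z(u)}}{\mathbb Ee^{t^\top z(0)}}-1,\qquad\theta=m2^{-j}e^{-\|\beta\|_1}\,\mathbb Ee^{t^\top z(0)}\asymp m2^{-j}.$$
Given $z$, the process $\mathbf X^\circ$ is Poisson on $B$ with intensity $\theta\xi(1+v)$. Also $\mathbb Ev(u)=0$ and $|v|\le C\|t\|_1$. We assume
$$\theta\ge cW^d,\qquad x:=\theta V\|t\|_1^2\le x_0, \tag{13}$$
where $x_0$ is an arbitrary constant. It affects the $o(\cdot)$ terms and how large $n$ must be, but not $C$ or $C_W$. In particular $\|t\|_1=o(1)$.

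Let $\bar Y=\theta\phi*(\xi\mathbf 1_B)$, which is non-random under our conditioning. We have
$$Y=\bar Y+\theta\phi*(\xi v\mathbf 1_B)+\eta, \tag{14}$$
where $\eta$ is the convolution of $\phi$ with the compensated Poisson measure of $\mathbf X^\circ$ given $z$. By (9), $\mathbb E\|\eta\|^2\le CK\theta V$. The next lemma shows that the fit retains only a small part of this noise when $W$ is large.

**Lemma B.2.** *Under (13), $\mathbb E\|\hat Y-\bar Y\|\le C(\theta VW^{d/2}\log W)^{1/2}$.*

*Proof.* We condition also on $z$. By (9) and (C.5), $\mathcal F_B$ contains $f_*=\theta\phi*\xi_B$, where $\xi_B=\sum_{c\in\Phi\cap B}a_ck_0(\cdot-c)$. Write
$$\xi\mathbf 1_B-\xi_B=\xi_1\mathbf 1_B+(\xi_0\mathbf 1_B-\xi_B).$$
By (10), the first term contributes at most $C(\theta V)^{1/2}$ to $\|\bar Y-f_*\|$. The second has $L^1$ norm at most $CV$ and is supported within $\sqrt n$ of $\partial B$. Its contribution is at most $C_W\theta V^{3/2}\exp\{-(\ell/5)^{1/2}\}$, which is $o(1)$ by (8) and (C.5). The middle term of (14) has norm at most $C(\theta x)^{1/2}\le(\theta V)^{1/2}$.

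Choose $f_0,\hat f\in\mathcal P$ within distance 1 of $f_*$ and $\hat Y$, respectively. The bounds above give
$$\|\bar Y-f_0\|+\|Y-f_0-\eta\|\le C(\theta V)^{1/2}.$$
By definition of $\hat Y$, we have $\|Y-\hat f\|\le\|Y-f_0\|+3$. Squaring yields
$$\|\hat f-f_0\|^2\le2\langle\hat f-f_0,Y-f_0\rangle+6\|Y-f_0\|+9 .$$
Consequently, with $\mathcal T$ as in Lemma B.1,
$$\mathbb E\|\hat Y-\bar Y\|\le2\,\mathbb E\sup_{\tau\in\mathcal T}|\langle\tau,\eta\rangle|+C(\theta V)^{1/2}. \tag{15}$$

To bound the supremum, divide $B$ into $W^dV$ cells $E$ of side $1/W$. On each cell use the Sobolev norm
$$\|f\|_E^2=W^d\sum_{|\gamma|\le d}W^{-2|\gamma|}\int_E|\partial^\gamma f|^2 .$$
The Sobolev embedding gives $\sup_E|f|\le C\|f\|_E$. For $\|\tau\|\le1$, extended by zero outside $B'$, Plancherel's identity gives
$$\sum_E\|\phi*\tau\|_E^2\le CW^d . \tag{16}$$

Let $\eta_E$ be the compensated measure restricted to $E$, viewed as an element of the dual Hilbert space, with norm $|\eta_E|$. The $\eta_E$ are independent and centered, and $\langle\tau,\eta\rangle=\sum_E\eta_E(\phi*\tau)$. The mean count in $E$ is $\nu_E\le2\theta\int_E\xi$, and the fourth moment formula for Poisson integrals gives $\mathbb E|\eta_E|^4\le C(\nu_E^2+\nu_E)$. With $\sigma^2=\theta W^{-d}\ge c$, it follows from (9) that
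$$\sum_E\mathbb E|\eta_E|^4\le C\sigma^2\theta V .$$

Let $\eta'_E$ be the centered version of $\eta_E\mathbf 1(|\eta_E|\le\sigma/\varepsilon)$, and put $\eta_E''=\eta_E-\eta_E'$. Then $\sum_E\mathbb E|\eta''_E|^2\le C\varepsilon^2\theta V$. The expected supremum has three contributions.

- Replacing $\mathcal T$ by its $\varepsilon$-net costs at most $\varepsilon\,\mathbb E\|\eta\|\le C\varepsilon(W^d\theta V)^{1/2}$.
- By (16) and the Cauchy–Schwarz inequality, the $\eta''_E$ contribute at most $C\varepsilon(W^d\theta V)^{1/2}$.
- For fixed $\tau$, Hoeffding's inequality and (16) show that $\sum_E\eta_E'(\phi*\tau)$ is sub-Gaussian with variance proxy $C\theta/\varepsilon^2$. By Lemma B.1, its expected maximal absolute value over the net is at most $C\varepsilon^{-1}\{\theta V\log(W/\varepsilon)\}^{1/2}$.

Take $\varepsilon=W^{-d/4}$ and substitute in (15). ∎

### B.3. Decoupling the fit from the covariates

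Bounding $\langle\zeta_l,\hat Y-\bar Y\rangle$ by the Cauchy–Schwarz inequality would lose a factor $V^{1/2}$. This is how the incidental parameters enter. The next lemma removes the loss for any fit that depends on $\mathbf X^\circ$ alone. It uses the second-moment calculation familiar from minimax testing [13].

**Lemma B.3.** *Assume (13). Let $f\in L^2(B')$ be a measurable function of $\mathbf X^\circ$ with $\|f\|\le1$. Then, for every $l$,*
$$\mathbb E\langle\zeta_l,f\rangle^2\le CKx+C_W .$$

*Proof.* Write $\zeta=\zeta_l$, and let $\Gamma$ be its covariance operator on $L^2(B')$. Since $\zeta$ is bounded and finitely dependent, the operator norm of $\Gamma$ is at most $C_W$.

Let $\mathrm P_0$ be the Poisson law on $B$ with intensity $\theta\xi$. Let $\mathcal L_z$ be the density of the conditional law of $\mathbf X^\circ$ given $z$ with respect to $\mathrm P_0$. Put $\Xi=\mathbb E_z\{(\zeta\otimes\zeta-\Gamma)\mathcal L_z\}$, where only $z$ is integrated. Then
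$$\mathbb E\langle\zeta,f\rangle^2=\mathbb E\langle f,\Gamma f\rangle+\mathbb E_0\langle f,\Xi f\rangle\le C_W+\big(\mathbb E_0\|\Xi\|_{\rm HS}^2\big)^{1/2}. \tag{17}$$

Let primes denote functions of an independent copy $z'$ of $z$, and define
$$S=\theta\int_B\xi vv',\qquad R=\langle\zeta,\zeta'\rangle,\qquad F=\langle\zeta,\Gamma\zeta\rangle-\operatorname{tr}\Gamma^2 .$$
The Poisson generating functional gives $\mathbb E_0(\mathcal L_z\mathcal L_{z'})=e^S$. Since $\mathbb ER^2=\operatorname{tr}\Gamma^2$, we obtain
$$\mathbb E_0\|\Xi\|_{\rm HS}^2=\mathbb E(\Psi e^S),\qquad\Psi=R^2-\mathbb ER^2-F-F' .$$

Each of $R$, $F$ and $S$ is a sum over unit cells $Q$ of centered, finitely dependent terms. The terms of $R$ and $F$ are bounded by $C_W$, and those of $S$ by $C(x/V)\int_Q\xi$. By (9), $S$ is therefore sub-Gaussian with variance proxy $Cx^2/V$. Also $\mathbb EF^2\le C_WV$ and $\mathbb E\Psi^2\le C_WV^2$.

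We expand $e^S$ to second order. Clearly $\mathbb E\Psi=0$. Since $\mathbb E(S\mid z)=\mathbb E(S\mid z')=0$, the linear term is a third cumulant:
$$|\mathbb E(\Psi S)|=|\operatorname{cum}(R,R,S)|\le C_Wx .$$
The quadratic term is
$$\mathbb E(\Psi S^2)=2\{\mathbb E(RS)\}^2+\operatorname{cum}(R,R,S,S)-2\,\mathbb E(FS^2).$$
The last two terms here are $O(V^{-1})$ and $O(V^{-1/2})$. The remainder of the expansion is at most $\mathbb E(|\Psi||S|^3e^{|S|})=O(V^{-1/2})$. Thus
$$\mathbb E_0\|\Xi\|^2_{\rm HS}\le\{\mathbb E(RS)\}^2+C_Wx+o(1). \tag{18}$$

Put $\gamma_t(u)=\mathbb E\{\zeta(0)v(u)\}$. This function has bounded support, and $v=t^\top(z-\mathbb Ez)+O(\|t\|_1^2)$. So (5) implies
$$\|\gamma_t-t_l\phi\|_{L^2(\mathbb R^d)}\le\|t\|_1+C_W\|t\|_1^2\le2\|t\|_1 . \tag{19}$$
It follows that
$$0\le\mathbb E(RS)=\theta\int_B\xi(u)\int_{B'}\gamma_t(u-w)^2\,dw\,du\le CKx .$$
Combine this with (17) and (18), and use $(C_Wx)^{1/2}\le x+C_W$. ∎

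### B.4. The estimating function on one cube

**Proposition B.4.** *Assume (13). For every $l$, with probability at least $9/10$,*
$$\big|\{\mathbf U_{j,B}(\beta)\}_l-t_l\big|\le CW^{-d/4}(\log W)^{1/2}\|t\|_1+C_W(\theta V)^{-1/2}.$$

*Proof.* Write $\zeta=\zeta_l$. By (14), $\langle\zeta,Y-\hat Y\rangle=T_1+T_2-T_3$, where
$$T_1=\theta\langle\zeta,\phi*(\xi v\mathbf 1_B)\rangle,\qquad T_2=\langle\zeta,\eta\rangle,\qquad T_3=\langle\zeta,\hat Y-\bar Y\rangle .$$

The mean of $T_1$ is $\theta\int_B\xi(u)\int_{B'}\phi(u-w)\gamma_t(u-w)\,dw\,du$. By (19), the inner integral is within $2K^{1/2}\|t\|_1$ of $t_l(\phi^2*\mathbf 1_{B'})(u)$. Moreover, $\phi^2*\mathbf 1_{B'}-K\mathbf 1_{B'}$ has $L^2$ norm $o(V^{1/2})$. Using (9), we get
$$\Big|\mathbb ET_1-t_lK\theta\int_{B'}\xi\Big|\le CK^{1/2}\theta V\|t\|_1 .$$
For the fluctuation, write
$$T_1=\theta\int\phi(y)\int_{B\cap(B'-y)}\xi(u)v(u)\zeta(u+y)\,du\,dy .$$
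For each $y$, the contributions of the unit cells to the inner integral have a dependency graph of degree at most $C_W$. That integral thus has variance at most $C_WV\|t\|_1^2$. By Minkowski's inequality, the standard deviation of $T_1$ is $o(\theta V\|t\|_1)$.

Given $z$, the term $T_2$ is a compensated Poisson integral of a function bounded by $C_W$. Hence $\mathbb ET_2^2\le C_W\theta V$.

For $T_3$, let $e_0$ be 100 times the bound in Lemma B.2. The event $\{\|\hat Y-\bar Y\|\le e_0\}$ depends only on $\mathbf X^\circ$ and has probability at least $0.99$. Apply Lemma B.3 to the function equal to $(\hat Y-\bar Y)/e_0$ on this event and to zero elsewhere. With probability at least $0.98$,
$$|T_3|\le Ce_0\{(Kx)^{1/2}+C_W\}\le C(KW^{d/2}\log W)^{1/2}\,\theta V\|t\|_1+C_W(\theta V)^{1/2}.$$

Finally, $N^\circ=\{1+o_{\mathrm P}(1)\}\,\theta\int_{B'}\xi$, and $\int_{B'}\xi\ge V/\Lambda$. Apply Chebyshev's inequality to $T_1$ and $T_2$, divide by $KN^\circ$, and recall that $K\asymp W^d$. ∎

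### B.5. Rate and sparsity for $\hat\beta$

Choose $W$ so that the coefficient of $\|t\|_1$ in Proposition B.4 is at most $1/(10s)$.

On the event of Lemma A.3, $\bar m$ takes one of at most $C$ non-random values. Fix one of these values, without conditioning on it. It determines the $\lambda_j$ and $J\le2n^{1/4}$. Note that $\lambda_{j+1}\le2\lambda_j$ and $\max_{j\le J}\lambda_j\to0$.

For $1\le j\le J$, let $\mathcal N_j$ be the set of vectors in $(\lambda_j\mathbb Z)^p$ that vanish outside the support of $\beta_0$ and satisfy $\|\beta-\beta_0\|_\infty\le5\lambda_j$. It has at most $11^s$ elements. For $\beta\in\mathcal N_j$,
$$\|t\|_1\le5s\lambda_j,\qquad\theta\ge cW^d,\qquad\theta V\asymp\frac{A^2}{A_0\lambda_j^2}.$$
So (13) holds with $x_0=CA^2$. The bound in Proposition B.4 is at most $\lambda_j/2+C_WA_0^{1/2}\lambda_j/A$. This is at most $\lambda_j$ once $A$ is large enough relative to $C_W$ and $A_0$.

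Given the weighted parents, the statistics $\mathbf U_{j,B}(\beta)$ of the different cubes of stage $j$ are independent, by (C.3). Hoeffding's inequality for the number of inaccurate cubes gives
$$\mathrm P\big[|\{\mathbf U_j(\beta)\}_l-t_l|>\lambda_j\big]\le e^{-b_j^d/4}\le e^{-A_0(h+j)/4}.$$
Sum over the values of $\bar m$, the stages, $\beta\in\mathcal N_j$ and $l\le p$. The total is at most
$$C\,11^sp\sum_{j\ge1}e^{-A_0(h+j)/4}\le\alpha/2$$
for a large enough $A_0=A_0(d,s,M)$. Outside this exceptional event,
$$\|\beta+\mathbf U_j(\beta)-\beta_0\|_\infty\le\lambda_j\qquad\text{for all }j\le J\text{ and }\beta\in\mathcal N_j. \tag{20}$$

Suppose a vector lies within $\lambda$ of $\beta_0$ in the supremum norm. After soft thresholding at level $\lambda$, it vanishes outside the support of $\beta_0$ and lies within $2\lambda$ of $\beta_0$. We use this to show, by downward induction on $j$, that
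$$\operatorname{supp}\hat\beta^{(j)}\subset\operatorname{supp}\beta_0,\qquad\|\hat\beta^{(j)}-\beta_0\|_\infty\le2\lambda_j . \tag{21}$$
Since $\lambda_{J+1}\ge A\{h/(W^dn^d)\}^{1/2}$, Lemma A.3 gives (21) for $j=J+1$ when $A$ is large. If (21) holds for $j+1$, the rounded vector $\check\beta$ belongs to $\mathcal N_j$. Then (20) and (7) give (21) for $j$.

Finally, $2\lambda_1\le CA(h/\mu_n)^{1/2}$. The events used have total failure probability at most $\alpha+o(1)$. This proves Theorem 4.1. ∎

## Appendix C: Proof of Theorem 4.2

We use Fano's inequality and Le Cam's two-point bound; see [22, Chapter 2]. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $D_n$ and supported within distance one of $D_n$, whose derivatives are bounded uniformly in $n$.

### C.1. The minimax lower bound

Consider the $2p+1$ parameters $0$ and $\pm\varepsilon e_l$, where the $e_l$ are the coordinate vectors and $\varepsilon\le1$. Given $(\xi,z)$, the data are Poisson. The Kullback–Leibler divergence of each law of $(\xi,z,\mathbf X\cap D_n)$ from the law at $0$ is therefore at most $C\varepsilon^2mn^d$.

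By Fano's inequality, any rule for identifying the parameter has maximal error probability at least
$$1-\frac{C\varepsilon^2mn^d+\log2}{\log(2p+1)} .$$
This exceeds $1/4$ when $\varepsilon^2$ is a small multiple of $\log(2p)/(mn^d)$. An estimator with error below $\varepsilon/2$ identifies the parameter, which proves (i). ∎

### C.2. First-order estimating functions

Extend $f$ by zero outside $D_n$. Since $\mathbb E(a^2)\ge1$, the denominator of (4) is at least $\int f^2\rho+\kappa^{-1}\|\check k*(f\rho)\|_2^2$. For any $w\in L^2(\mathbb R^d)$,
$$\int fz\rho=\int f\rho\,(z-k*w)+\int\{\check k*(f\rho)\}\,w .$$
The Cauchy–Schwarz inequality then gives
$$\mathcal I_n\le\int_{D_n}\rho\,(z-k*w)^2+\kappa\|w\|_2^2 . \tag{22}$$

For $\varepsilon\in(0,1)$, take $\hat w=\widehat{z\mathbf 1_{D_n}}\,\mathbf 1(|\hat k|>\varepsilon)/\hat k$. Then $\|w\|_2^2\le\varepsilon^{-2}n^d=o(\mu_n)$. The measures $(2\pi n)^{-d}\,\mathbb E|\widehat{z\mathbf 1_{D_n}}(\omega)|^2d\omega$ converge weakly to the spectral measure $\nu$ of the uncentered field $z$. Since $\{|\hat k|\le\varepsilon\}$ is closed, (22) and Plancherel's identity yield
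$$\limsup_n\mathbb E\,\mathcal I_n/\mu_n\le C\,\nu\{|\hat k|\le\varepsilon\}.$$
By (C.3), $\nu$ is absolutely continuous apart from a possible atom at the origin, where $\hat k=1$. The right side therefore tends to zero with $\varepsilon$.

In the smooth case, take $\hat w=\widehat{\chi z}/\hat k$. The first term of (22) vanishes, and $\mathbb E\|w\|_2^2\le C\,\mathbb E\|\chi z\|_{H^r}^2=O(n^d)$. This proves (ii). ∎

### C.3. A log-Gaussian process with the same two moments

The given $k$ is a variance-gamma density. It is bounded because $r>d$, and it has exponential tails. The function $k*k$ has spectral density $f(\omega)=(2\pi)^{-d}(1+\|\omega\|^2)^{-r}$.

In the convolution $(f*f)(\omega)$, one of the two arguments has norm at least $\|\omega\|/2$. Hence $f*f\le C_rf$. For large $\kappa$, the function $c_G=\log(1+k*k/\kappa)$ thus has spectral density
$$\sum_{i\ge1}\frac{(-1)^{i+1}}{i\kappa^i}f^{*i}\in\Big[\frac f{2\kappa},\frac{3f}{2\kappa}\Big].$$
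It is the covariance of a continuous, centered, stationary Gaussian field $G$. The field $\xi=\kappa\exp\{G-c_G(0)/2\}$ has mean $\kappa$ and gives the pair correlation $e^{c_G}=1+k*k/\kappa$, as required.

We now hide the covariate effect in $G$, a mechanism known in geostatistics as spatial confounding [1]. The squared Cameron–Martin norm of a function $w$ is at most $C\|w\|_{H^r}^2$. A bounded measurable stationary field is continuous in mean square. Given $\varepsilon>0$, we can therefore convolve $z$ with a smooth, compactly supported density to obtain $\tilde z$ with $\mathbb E\{z(0)-\tilde z(0)\}^2\le\varepsilon$. Put $w=\chi\tilde z$.

For $0<t\le1$, compare the law of $(z,G,\mathbf X\cap D_n)$ under $\beta_0=0$ with the law of $(z,G+tw,\mathbf X\cap D_n)$ under $\beta_0=t$. Given $z$, the Gaussian components differ by the shift $tw$. Given the first two components, the Poisson intensities differ by the factor $e^{t(z-\tilde z)}$. By the chain rule, the Kullback–Leibler divergence of the first law from the second is at most
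$$t^2n^d(C_\varepsilon+C\varepsilon m).$$
The same bound holds for the observed data.

If $t$ is any fixed multiple of $(mn^d)^{-1/2}$, the divergence between the observed laws tends to zero, because $m\to\infty$ and $\varepsilon$ is arbitrary. If $z$ is $r$-smooth, take $\tilde z=z$. The divergence is then at most $Ct^2n^d$, which is small when $t$ is a small multiple of $n^{-d/2}\asymp(m/\mu_n)^{1/2}$. In both cases the two-point bound proves (iii). ∎
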